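# Information Anatomy of Hidden Stochastic Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor attached to a noisy nonlinear system produces a time series that is generally not Markov. Its entropy rate still splits into ephemeral information, which no other reading reveals, and bound information, which is shared with the future. We determine both as the sampling interval $\tau$ tends to zero. Take any polynomial stochastic differential equation, a stationary law with finite entropy and finite logarithmic moment, and any scalar polynomial sensor that the noise reaches. We prove that the bound information per sample converges to one of a sequence of universal constants, approximately $0.5,\ 1.579,\ 2.772,\dots$ bits. The limit depends only on the number of integrations between the noise and the sensor, and it determines that number. No ellipticity, hypoellipticity, reversibility or mixing is assumed. We then find the next term when the sensor reads one coordinate of a diffusion whose diffusion matrix is bounded and uniformly invertible, under smoothness and moment conditions. If a hidden variable modulates the noise amplitude of that coordinate, the entropy rate acquires a new $\tau^{-1/2}$ divergence. Exactly half of it is bound and half is ephemeral.

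**Keywords:** Langevin equation; hidden Markov process; entropy rate; ephemeral information; bound information

## 1. Introduction

Suppose we record one variable of a large noisy system, such as the position of one atom in a vibrating chain, at intervals of length $\tau$. Each reading is partly unpredictable. Information anatomy [2] asks what becomes of the unpredictable part:

- How much of a reading is new? This is the *entropy rate* $h_\mu$.
- How much of the new part shows up again in later readings? This is the *bound information* $b_\mu$.
- How much would be lost for good if the reading were deleted? This is the *ephemeral information* $r_\mu$, also called the erasure entropy [3].

Marzen and Crutchfield [1] calculated these quantities at small $\tau$ for gradient Langevin equations with invertible noise and for a class of linear equations with noninvertible noise. In both cases the entire state is recorded. They found that the anatomy is sensitive to how noise enters the system, and suggested using this to infer noise structure from data. They also found a division of labor: past its leading divergence the bound information responds to the drift, while the ephemeral information responds to the diffusion. They named second-order dynamics and hidden Markov environments as settings where the conclusions might change.

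Experiments rarely record the entire state, and partial observation changes the problem. The recorded process has infinite memory, and even with finitely many hidden states its entropy rate generally has no closed form [4]. The ephemeral information is more delicate still, since a distant past and a distant future can jointly determine a present that neither predicts [5]. Hidden variables that integrate the signal without added noise are natural candidates for producing that effect.

Here we show that they do not produce it, for a class that includes polynomial systems with arbitrary noise architecture. The bound information of a scalar signal is quantized in the limit, and its value counts the integrations that separate the sensor from the noise (Theorem 1). At the next order the division of labor fails. For invertible diffusion, a hidden noise amplitude adds the same divergent term to both rates (Theorem 2).

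The closest earlier results are for linear systems. There the constants of Theorem 1 follow from Kolmogorov's prediction and interpolation formulae [6,7] and the known limits of rapidly sampled spectra [8,9]. For nonlinear systems, local sampled-data approximations [10] and likelihood expansions for integrated diffusions [11] are available, but they do not control an entropy conditioned on the infinite past and future. Spinney and Lizier [12] study information storage and transfer in continuous time, conditioning on the past only. Theorem 2 builds on volatility filtering. The error scale and the exponentially weighted estimators are due to Nelson and Foster [13]; see also Picard [14]. A factor of two between filtering and smoothing errors is familiar from Gaussian channels [15]. To our knowledge, the nonlinear statement of Theorem 1 and the expansions of Theorem 2 are new.

Section 2 gives background. Section 3 states the results, which Table 1 collects. Section 4 applies them to an anharmonic chain and to a curved sensor. The proofs are in the appendices. Appendix A treats integrated Brownian motion. Appendix B contains the main construction, a perturbation of the noise that moves one sample and is invisible afterward. Appendices C and D use it to prove Theorem 1, and Appendix E proves Theorem 2.

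## 2. Background

Let $(Y_j)_{j\in\mathbb Z}$ be a stationary sequence in $\mathbb R^p$, sampled at intervals $\tau$. As in [1], we work with rates:

$$
h_\mu(\tau)=\frac{H[Y_0\mid Y_{<0}]}{\tau},\qquad
r_\mu(\tau)=\frac{H[Y_0\mid Y_{<0},Y_{>0}]}{\tau},\qquad
b_\mu(\tau)=\frac{I[Y_0;Y_{>0}\mid Y_{<0}]}{\tau}.
$$

Entropies are differential and logarithms are natural. We always have $\mathbb E\log(1+|Y_0|)<\infty$, so every conditional entropy of $Y_0$ is defined in $[-\infty,\infty)$. When the entropies are finite, $h_\mu=r_\mu+b_\mu$, and the enigmatic information is $q_\mu=H[Y_0]/\tau-h_\mu-b_\mu$.

For a scalar Gaussian sequence with spectral density $\Psi$,

$$
\tau b_\mu=\tfrac12\langle\log\Psi\rangle+\tfrac12\log\langle1/\Psi\rangle, \tag{1}
$$

where $\langle\cdot\rangle$ is the average over frequency [6,7]. For white noise integrated $k$ times, the relevant spectrum and the variances of prediction and interpolation are

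$$
\Psi_k(\omega)=\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-2k},\qquad
v_k=e^{\langle\log\Psi_k\rangle},\qquad
\tilde v_k=\langle1/\Psi_k\rangle^{-1}.
$$

Put $\beta_k=\frac12\log(v_k/\tilde v_k)$. Appendix A shows that $\beta_k$ increases strictly with $k$, and that

$$
\beta_1=\tfrac12\log2,\qquad \beta_2=\tfrac12\log(2+4\sqrt3),\qquad \beta_3\approx1.921 .
$$

The short-time behavior of a signal does not by itself determine its anatomy. Let $Z$ be an Ornstein–Uhlenbeck process and record $Z_t+cZ_{t-1}$, with $|c|<1$ and $1/\tau$ an integer. Over any fixed number of samples this signal is asymptotically Brownian. Yet (1) gives

$$
\tau b_\mu\to\beta_1-\tfrac12\log(1-c^2),
$$

because the echo reveals part of a deleted sample much later. A proof of universality has to exclude such echoes.

## 3. Information Anatomy of Partially Observed Stochastic Systems

### 3.1. Nonlinear Dynamics with Arbitrary Noise Architecture

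Let $(X_t)_{t\in\mathbb R}$ be a stationary solution in $\mathbb R^n$ of the Stratonovich equation

$$
dX=V_0(X)\,dt+\sum_{i=1}^dV_i(X)\circ dW^i ,
$$

where future increments of $W$ are independent of the past. We record $Y_j=g(X_{j\tau})$, with $g:\mathbb R^n\to\mathbb R^p$. The fields and the sensor $g$ are smooth, and vector fields act on functions by differentiation.

The sensor has *relative degree* $k$ if $V_iV_0^lg\equiv0$ for all $i\ge1$ and $l<k-1$, and the $p\times p$ matrix

$$
a=\sum_{i=1}^d(V_iV_0^{k-1}g)(V_iV_0^{k-1}g)^\top
$$

has a determinant that is not identically zero. White noise then first appears in the $k$th derivative of the signal, with intensity $a(X_t)$. A scalar sensor always has a relative degree unless $V_iV_0^lg\equiv0$ for all $i\ge1$ and all $l$. In that case we say that the noise does not reach it.

**Theorem 1.** *Let $V_0,\dots,V_d$ and $g$ be polynomial, and let $g$ have relative degree $k$. Suppose that $X_0$ has finite differential entropy and that $\mathbb E\log(1+|X_0|)<\infty$. Then, as $\tau\to0$,*

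$$
\tau h_\mu(\tau)=p\left(k-\tfrac12\right)\log\tau+\tfrac12\mathbb E\log\det\big(2\pi e\,v_k\,a(X_0)\big)+o(1), \tag{2}
$$

$$
\tau r_\mu(\tau)=p\left(k-\tfrac12\right)\log\tau+\tfrac12\mathbb E\log\det\big(2\pi e\,\tilde v_k\,a(X_0)\big)+o(1). \tag{3}
$$

*The expectations are finite, and therefore*

$$
\lim_{\tau\to0}\tau b_\mu(\tau)=p\,\beta_k. \tag{4}
$$

*The same conclusions hold for any smooth stationary system whose sensor has relative degree $k$ and which satisfies (H1) and (H2) below.*

For a word $w=i_1\cdots i_q$ in the letters $0,\dots,d$, and for $i\ge1$, write
$V_{w,i}=[V_{i_1},[\cdots[V_{i_q},V_i]\cdots]]$.
The empty word gives $V_i$.

**(H1)** For some $\ell$, every $V_{w,i}$ is a combination, with smooth coefficients, of the brackets with $|w|\le\ell$.

**(H2)** There is a measurable $\Lambda:\mathbb R^n\to[2,\infty]$ with $\mathbb E\log\Lambda(X_0)<\infty$ such that:

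- on the unit ball about $x$, $|\partial^\alpha V_i|+|\partial^\alpha g|\le C_\alpha\Lambda(x)$ for every $i\geq 0$ and every multi-index $\alpha$;
- $a(x)\ge\Lambda(x)^{-1}I$;
- the least nonzero singular value of the matrix with columns $V_{w,i}(x)$, $|w|\le\ell$, is at least $1/\Lambda(x)$.

Condition (H1) is a version of the finite-generation condition of Kusuoka and Stroock [17]. The brackets need not span $\mathbb R^n$, and $a$ may degenerate on sets that the path crosses.

Taking $k=1$ and $p=n$ recovers the leading term $n\log\sqrt2/\tau$ of [1]. For a scalar sensor, (4) is independent of the dimension, the parameters and the stationary law, once $k$ is fixed.

The main step is the lower bound in (3). We perturb the noise so that one sample moves while all other samples stay fixed. This disturbs the hidden variables, which might reveal the change later. The disturbance must therefore be removed exactly, using only the noise *between* samples. Appendix B does this at arbitrarily small cost, by a construction that does not involve the vector fields.

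### 3.2. Invertible Diffusion with a Hidden Noise Amplitude

For the next order, write the dynamics in Itô form and record the first coordinate:

$$
dX=\mu(X)\,dt+\Sigma(X)\,dW,\qquad D=\Sigma\Sigma^\top,\qquad Y_j=X^1_{j\tau}.
$$

Here $k=p=1$ and $a=D_{11}$. Define $\nu\ge0$ by

$$
\nu^2=\nabla\log a\cdot D\nabla\log a-\frac{(D\nabla\log a)_1^2}{a}. \tag{5}
$$

This is the intensity of the part of the noise in $\log a(X_t)$ that is uncorrelated with the recorded coordinate.

**Theorem 2.** *Let $D$ be smooth, uniformly positive definite, and bounded together with all its derivatives. Let $\mu$ be $C^1$, with $\mu$ and $\nabla\mu$ of polynomial growth. Let $X$ be stationary with all moments finite. Put $c=\mathbb E\nu(X_0)/\sqrt{32}$. Then*

$$
\begin{aligned}
h_\mu(\tau)&=\frac{\mathbb E\log(2\pi e\tau a(X_0))}{2\tau}+\frac{2c+o(1)}{\sqrt\tau},\\
r_\mu(\tau)&=\frac{\mathbb E\log(\pi e\tau a(X_0))}{2\tau}+\frac{c+o(1)}{\sqrt\tau},\\
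b_\mu(\tau)&=\frac{\log2}{2\tau}+\frac{c+o(1)}{\sqrt\tau}.
\end{aligned}
$$

*Moreover, $b_\mu(\tau)-\log2/(2\tau)$ stays bounded as $\tau\to0$ if and only if $a$ is a function of the recorded coordinate alone.*

Thus the finite correction to the bound information that [1] obtains under full observation does not exist when the noise amplitude is hidden. It is replaced by a divergence that the diffusion matrix controls. The drift affects $c$ only through the stationary law.

| Rate | $\tau^{-1}\log\tau$ | $\tau^{-1}$ | $\tau^{-1/2}$ |
|---|---|---|---|
| Entropy $h_\mu$ | $p(k-\frac12)$ | $\frac12\mathbb E\log\det(2\pi e\,v_ka)$ | $2c$ |
| Ephemeral $r_\mu$ | $p(k-\frac12)$ | $\frac12\mathbb E\log\det(2\pi e\,\tilde v_ka)$ | $c$ |
| Bound $b_\mu$ | $0$ | $p\beta_k$ | $c$ |
| Enigmatic $q_\mu$ | $-p(k-\frac12)$ | $H[Y_0]-\frac12\mathbb E\log\det(2\pi e\,v_ka)-p\beta_k$ | $-3c$ |

**Table 1.** Coefficients of the small-$\tau$ expansions. The first two columns of coefficients hold under the assumptions of Theorem 1. The last holds under those of Theorem 2, where $k=p=1$.

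## 4. Examples

### 4.1. An Anharmonic Chain Coupled to a Heat Bath

Consider unit masses with potential energy

$$
E=\sum_jU(q_j)+\sum_j\Phi(q_{j+1}-q_j),
$$

where $U$ and $\Phi$ are nonconstant polynomials that are bounded below. Only the first particle touches the bath:

$$
d\dot q_j=-\partial_jE\,dt+\delta_{j1}\big(-\Gamma\dot q_1\,dt+\sqrt{2\Gamma T}\,dW\big).
$$

The Gibbs law is stationary, with finite entropy and finite moments. Repeated differentiation shows that the sensor $q_j$ has relative degree $2j$, with

$$
a=2\Gamma T\prod_{i<j}\Phi''(q_{i+1}-q_i)^2 .
$$

Hence $\tau b_\mu\to\beta_{2j}$. The bound information of one particle's position tells how far that particle is from the bath, whatever the temperature, the potentials and the length of the chain. This includes purely quartic coupling, for which $a$ vanishes on hyperplanes when $j>1$.

A single particle in the cusp potential gives the second-order version of an example in [1]. Its position binds about $1.579$ bits per sample, for all values of the cusp parameters. The overdamped model gives half a bit.

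### 4.2. Gradient Descent Seen Through a Curved Sensor

Let $dX=-\nabla U\,dt+dW$ in the plane, with $U$ a polynomial that grows at least quadratically. Record

$$
g(x)=x_1+f(x_2),\qquad f(x_2)=\epsilon\sin x_2 .
$$

Theorem 2 applies in the coordinates $(g,x_2)$. Formula (5) gives $\nu=2K$, where

$$
K=\frac{|f'f''|}{(1+f'^2)^{3/2}}
$$

is the curvature of the gradient lines of $g$. Therefore

$$
b_\mu(\tau)=\frac{\log2}{2\tau}+\frac{\mathbb EK(X_0)+o(1)}{\sqrt{8\tau}}.
$$

For $\epsilon=0$ the correction to the leading term is bounded. For every $\epsilon\ne0$ it diverges, although the underlying noise is additive.

## 5. Conclusions

The proposal in [1] that information anatomy can expose noise structure holds for a single recorded variable of a nonlinear system. In the class covered by Theorem 1, the limiting bound information identifies the relative degree and carries no other information about the system. The proposed separation of drift from diffusion is less robust. In the class covered by Theorem 2, it fails whenever a hidden variable modulates the recorded noise amplitude.

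The limits are not claimed to be uniform in the parameters. We have not treated vector sensors with unequal relative degrees or with $\det a\equiv0$, the correction term for noninvertible diffusion, or the elusive information.

## Appendix A. Anatomy of Integrated Brownian Motion

We treat $h_\mu$ and $r_\mu$ together. In the *one-sided case*, $\mathcal Y=\sigma(Y_j:j<0)$ and $v=v_k$. In the *two-sided case*, $\mathcal Y=\sigma(Y_j:j\ne0)$ and $v=\tilde v_k$.

Let $B$ be scalar white noise integrated $k$ times, and let $\Delta$ be the backward difference. Then

$$
\Delta^kB_j=\int M_k(j-s)\,dW_s,
$$

where $M_k$ is the $k$-fold convolution of $1_{[0,1]}$. This sequence is stationary. Its spectral density $A_k=|1-e^{i\omega}|^{2k}\Psi_k$ is a strictly positive trigonometric polynomial [18]. The next lemma puts classical facts in the form we need.

**Lemma 3.** *Let $\eta>0$.*

*(i) Some finite sum $\sum c_j\Delta^kB_j$ has variance at most $v+\eta$ and contains $B_0$ with coefficient $1$. In the one-sided case only $j\le0$ occur.*

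*(ii) There is a function $\varphi$, vanishing on a left half-line, with $\|\varphi^{(k)}\|_2^2\le1/v+\eta$, $\varphi(0)=1$ and $\varphi(j)=0$ for integers $j<0$. In the two-sided case it has compact support and vanishes at all nonzero integers.*

*Proof.* In the one-sided case, $\langle\log A_k\rangle=\langle\log\Psi_k\rangle$, so the innovation of $\Delta^kB$ has variance $v_k$. By Fejér–Riesz factorization it equals $\sum_{j\le0}c_j\Delta^kB_j$, with $c_0=1$ and exponentially decaying $c_j$. Truncation gives (i).

Write the innovation as $\int u\,dW$, and let $\varphi$ be the $k$-fold integral of $u/v_k$ from $-\infty$. Orthogonality gives $\Delta^k\varphi(j)=0$ for $j<0$ and $\Delta^k\varphi(0)=1$. Since $\varphi$ and its first $k$ derivatives decay exponentially at $-\infty$, it has the required values. Also $\|\varphi^{(k)}\|_2^2=1/v_k$. A distant cutoff gives (ii).

In the two-sided case, minimize $\langle|\hat c|^2A_k\rangle$ subject to the coefficient of $B_0$ being $1$. By Cauchy–Schwarz the minimum is $\langle|1-e^{i\omega}|^{2k}/A_k\rangle^{-1}=\tilde v_k$, and finitely supported sequences approach it.

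For (ii), take $\hat\varphi(\omega)=|\omega|^{-2k}/\Psi_k(\omega)$. Its periodization is $1$, so $\varphi(j)=\delta_{j0}$. Plancherel's theorem gives $\varphi\in H^k$ and $\|\varphi^{(k)}\|_2^2=\langle1/\Psi_k\rangle$. Again apply a distant cutoff. ∎

The values in Section 2 follow by integration from

$$
A_1=1,\qquad A_2=\frac{2+\cos\omega}3,\qquad A_3=\frac{16+13\cos\omega+\cos^2\omega}{30}.
$$

For example, $v_2=(2+\sqrt3)/6$ and $1/\tilde v_2=12(3\sqrt3-4)$.

To see that $\beta_k$ increases, sum geometric series to obtain, for $0<\omega<\pi$,

$$
\Psi_k(\omega)=\frac1{(2k-1)!}\int_0^\infty s^{2k-1}\,\frac{\cosh((\pi-\omega)s)}{\sinh\pi s}\,ds .
$$

Thus $1/\Psi_k$ increases with $\omega$. The ratio $\Psi_{k+1}/\Psi_k$ is proportional to the mean of $s^2$ under the normalized integrand. That family has monotone likelihood ratio in $\pi-\omega$, so $R=\Psi_k/\Psi_{k+1}$ increases strictly with $\omega$. The inequalities of Chebyshev and Jensen give

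$$
\langle1/\Psi_{k+1}\rangle\ge\langle1/\Psi_k\rangle\langle R\rangle>\langle1/\Psi_k\rangle e^{\langle\log R\rangle},
$$

which says that $\beta_{k+1}>\beta_k$.

## Appendix B. Moving One Sample Without Leaving an Echo

We use Malliavin calculus [19] for a $d$-dimensional Brownian motion on $[0,m]$. Write $\partial_u$ for differentiation in the direction $\int_0^\cdot u$, and $\delta$ for the divergence. They satisfy

$$
\mathbb E\,\partial_uF=\mathbb E[F\delta(u)],\qquad \delta(Fu)=F\delta(u)-\partial_uF .
$$

A random variable or direction is *smooth* if all its Malliavin–Sobolev norms are finite. Compensating a perturbation by a shift of the noise is a standard device; see, for example, [20]. The additional requirement here is that the compensation leave every sample unchanged.

Fix $N\ge k$ and put $W^0_s=s$. For a word $w$, let $S^w_{r,s}$ be the iterated Stratonovich integral over $[r,s]$. Regard $S_{r,s}=\sum_{|w|\le N}S^w_{r,s}\,w$ as an element of the algebra $\mathcal T$ of words, truncated at length $N$. Write $S_s=S_{0,s}$. Chen's identity is $S_s=S_rS_{r,s}$.

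We use the following result of Kusuoka and Stroock [16, Appendix]:

> The matrix $\big(\int_0^1S^w_sS^{w'}_s\,ds\big)_{|w|,|w'|\le N}$ is almost surely invertible, and its inverse has moments of all orders.

Inverting this Gram matrix on $[j,j+1]$ gives smooth scalar functions $u_j[z]$, linear in $z\in\mathcal T$ and supported on that interval, such that

$$
\int S_{j,s}\,u_j[z](s)\,ds=z,\qquad\text{and hence}\qquad\int S_s\,u_j[z](s)\,ds=S_jz. \tag{6}
$$

The map $u_j[\cdot]$ is a fixed function of the increments of $W$ on $[j,j+1]$.

Let $B_j\in\mathbb R^p$, with $p\le d$, consist of the first $p$ coordinates of $\int_0^j\frac{(j-s)^{k-1}}{(k-1)!}\,dW_s$. Given integers $0<j_0<m$, define a random linear map on directions $u$ by

$$
\mathcal L^0u=\Big((\partial_uB_j)_{0<j<m},\ \big(\textstyle\int_0^mS^w_su^i_s\,ds\big)_{|w|\le N,\ 1\le i\le d}\Big)
$$

in the two-sided case, and by $\mathcal L^0u=(\partial_uB_j)_{0<j\le j_0}$ in the one-sided case.

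**Lemma 4.** *For every $\eta>0$ there are $j_0$, $m$ and a smooth random right inverse $\mathcal K$ of $\mathcal L^0$ with the following property. Each of the $p$ columns $u$ of $\mathcal K$ that correspond to $B_{j_0}$ satisfies $\mathbb E\,\delta(u)^2\le1/v+\eta$.*

*Proof.* Take $\varphi$ from Lemma 3(ii), with $\eta/2$ in place of $\eta$. Translate it by an integer $j_0$ so that it vanishes on $(-\infty,0]$. Let $e_i$ denote the coordinate vectors. For $i\le p$, the direction $\varphi^{(k)}e_i$ changes the samples as required, and its divergence has second moment at most $1/v+\eta/2$.

In the one-sided case, take $m=j_0+1$. The other columns are $k$th derivatives of smooth bumps at the other integers, and the proof is complete.

In the two-sided case, call $\int S_su_s\,ds\in\mathcal T$ the *defect* of a scalar function $u$. We must cancel the defect of $\varphi^{(k)}$.

Let $\mathcal T'$ be the span of all words except $0^l$, $0\le l<k$. It is a left ideal. Since $\varphi$ has compact support, $\varphi^{(k)}$ is orthogonal to polynomials of degree less than $k$, so its defect lies in $\mathcal T'$. For $z\in\mathcal T'$, (6) shows that $u_j[z]$ is orthogonal to the same polynomials. Hence $u_j[z]e_i$ changes none of the samples of $B$.

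We remove the defect one word length at a time. Suppose that the current function is supported in $[0,m']$ and depends only on the noise there. Suppose also that its defect $z\in\mathcal T'$ contains only words of length at least $q$. Initially this holds with $q=1$. Add

$$
u'=-\frac1M\sum_{j=m'}^{m'+M-1}u_j[z].
$$

By (6), the new defect is $M^{-1}\sum_j(1-S_j)z$. It lies in $\mathcal T'$ and contains only words of length at least $q+1$.

Since $z$ depends only on the noise before $m'$,

$$
\delta(u'e_i)=-\sum_wz_w\,\frac1M\sum_j\delta(u_j[w]e_i).
$$

For each $w$, the inner terms are centered, independent, identically distributed and independent of $z$. Thus $\|\delta(u'e_i)\|_2=O(M^{-1/2})$, which is as small as we wish. After $N$ such steps the defect is zero, the samples are as before, and the divergence has changed arbitrarily little. This gives the $p$ distinguished columns.

Choose $m$ so that $[m-1,m]$ is still unused. The column for the coordinate $(w,i)$ is $u_{m-1}[S_{m-1}^{-1}w]e_i$. It changes no $B_j$ with $j<m$. For each remaining sample coordinate, take the $k$th derivative of a bump at that integer and cancel its defect with the columns just constructed. ∎

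## Appendix C. Fisher Information of a Single Measurement

Assume (H1) and (H2). Fix $\eta>0$, put $N=\max(2\ell,k)$, and take $j_0$, $m$ and $\mathcal K$ from Lemma 4.

For $t>0$, let $\mathcal V_t$ be generated by the path of $X$ up to time $-j_0t$ and by $g(X_{jt})$ for $-j_0<j<0$. In the two-sided case, add $g(X_{jt})$ for $0<j<m-j_0$ and the path from time $(m-j_0)t$ onward. Write $\mathcal I(f)=\int|\nabla f|^2/f$. We enlarge the probability space by an independent uniform variable on $(0,1)$.

**Lemma 5.** *There is $\gamma>0$ such that, for all small $t$, some event $G_t\subset\{\Lambda(X_{-j_0t})\le t^{-\gamma}\}$ has the following properties. First,*

$$
\Pr(G_t^c)\le\epsilon(t):=\Pr\big(\Lambda(X_0)>t^{-\gamma}\big)+C\sqrt t .
$$

*Second, given $G_t$ and $\mathcal V_t$, the vector $t^{1/2-k}a(X_{-j_0t})^{-1/2}g(X_0)$ has a density $f_t$ satisfying*

$$
\mathbb E[\mathcal I(f_t);G_t]\le p\,(1/v+2\eta).
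$$

*Proof.* **Localization.** Condition on $X_{-j_0t}=x$, with $\Lambda=\Lambda(x)\le t^{-\gamma}$. Multiply the fields and $g$ by a fixed smooth cutoff that equals $1$ on the ball $B(x,\frac12)$ and vanishes outside $B(x,1)$. Let $\tilde X_s$, $0\le s\le m$, be the resulting solution, with time measured in units of $t$ from the start of the window. Let $J_s$ be its Jacobian with respect to the initial state.

This is an equation with small parameter $\Lambda\sqrt t\le1$ and fields $V_0/\Lambda^2$ and $V_i/\Lambda$. All derivatives of these fields are bounded uniformly in $x$, so the usual stochastic Taylor estimates hold uniformly. Write $O_*(t^b)$ for a quantity each of whose Malliavin–Sobolev norms is at most $C\Lambda^{c_0}t^b$. The exponent $c_0$ depends only on $k$ and $\ell$. Choose $\gamma\le\frac14$ so that $c_0\gamma\le\frac14$.

**The samples.** Let $\|w\|$ be the length of $w$ plus its number of zeros. In the Taylor expansion of $g(\tilde X_s)$, the word $w=i_1\cdots i_q$ has coefficient $t^{\|w\|/2}V_{i_1}\cdots V_{i_q}g(x)$. By the definition of relative degree, the only words with $\|w\|<2k$ that contribute are $0^l$, $l<k$, and $i0^{k-1}$, $i\ge1$. Therefore

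$$
F_j:=t^{1/2-k}a(x)^{-1/2}\Big(g(\tilde X_j)-\sum_{l<k}\frac{(jt)^l}{l!}V_0^lg(x)\Big)=B_j+O_*(\sqrt t). \tag{7}
$$

Here we have rotated $W$ and $V_1,\dots,V_d$ by an orthogonal matrix that depends measurably on $x$. This preserves the hypotheses.

**The final state.** Variation of constants gives

$$
\partial_u\tilde X_m=\sqrt t\,J_m\int_0^m\sum_iJ_s^{-1}V_i(\tilde X_s)\,u^i_s\,ds, \tag{8}
$$

and Taylor expansion gives

$$
J_s^{-1}V_i(\tilde X_s)=\sum_{|w|\le N}t^{\|w\|/2}S^w_s\,V_{w,i}(x)+R_i(s),\qquad R_i=O_*(t^{(N+1)/2}).
$$

While the path stays in $B(x,\frac12)$, the remainder $R_i(s)$ lies in the span of the brackets at $x$. Indeed, let a covector $\omega$ annihilate that span. By (H1), the processes $\omega J_s^{-1}V_{w,i}(\tilde X_s)$, $|w|\le\ell$, solve a homogeneous linear stochastic equation with zero initial data. So they vanish.

Apply the pseudoinverse of the bracket matrix in (H2) to $R_i$. This defines coefficients $\rho$ such that, on paths that stay in the ball,

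$$
R_i(s)=\sum_{|w|\le\ell,\ i'}t^{\|w\|/2}\rho^{w,i'}_i(s)\,V_{w,i'}(x).
$$

Since $\|w\|\le2\ell\le N$, we have $\rho=O_*(\sqrt t)$. Put $\rho^{w,i'}=0$ for $|w|>\ell$.

Define $\mathcal L$ like $\mathcal L^0$, with $F_j$ in place of $B_j$ and with

$$
\int_0^m\Big(S^w_su^i_s+\sum_{i'}\rho^{w,i}_{i'}(s)\,u^{i'}_s\Big)ds
$$

as the coordinate $(w,i)$. By (8), if all these coordinates vanish and the path stays in the ball, then $\partial_u\tilde X_m=0$ exactly. In both cases, $\mathcal L\mathcal K-I=O_*(\sqrt t)$.

**Integration by parts.** Put

$$
\Theta=\|\mathcal L\mathcal K-I\|_{\rm HS}^2+\int_0^m\!\!\int_0^m\frac{|\tilde X_s-\tilde X_r|^8}{|s-r|^3}\,ds\,dr .
$$

Every Sobolev norm of $\Theta$ is $O(\sqrt t)$, uniformly in the admissible $x$. By the fractional Sobolev embedding, there is $\theta_0>0$ such that $\Theta\le\theta_0$ keeps the path in $B(x,\frac12)$ and gives $\|\mathcal L\mathcal K-I\|\le\frac12$. Let $\chi\in[0,1]$ be a smooth function of $\Theta$ that equals $1$ near $0$ and vanishes for $\Theta\ge\theta_0$.

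Let $G_t$ be the event that $\Lambda(x)\le t^{-\gamma}$ and the uniform variable is at most $\chi^2$. Markov's inequality gives the stated bound on $\Pr(G_t^c)$. On $G_t$ the original and localized paths agree.

Extend matrix inversion from $\{\|A-I\|\le\frac12\}$ to a smooth compactly supported map $\operatorname{inv}$. Let $u^{(1)},\dots,u^{(p)}$ be the columns of $\mathcal K\operatorname{inv}(\mathcal L\mathcal K)$ that correspond to sample $j_0$. They converge to the distinguished columns of $\mathcal K$ in every Sobolev norm, uniformly in $x$.

Let $Z$ list the other $F_j$ that occur in $\mathcal L$, together with $\tilde X_m$ in the two-sided case. On $\{\chi\ne0\}$,

$$
\partial_{u^{(i)}}F_{j_0}=e_i,\qquad\partial_{u^{(i)}}Z=0 .
$$

Hence, for every test function $\phi$,

$$
\mathbb E\big[\chi^2\,\partial_i\phi(F_{j_0},Z)\big]
=\mathbb E\Big[\chi\,\phi(F_{j_0},Z)\big(\chi\,\delta(u^{(i)})-2\partial_{u^{(i)}}\chi\big)\Big].
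$$

By Lemma 4, the last factor has second moment at most $1/v+2\eta$ for small $t$. So, under the measure $\chi^2\Pr$, the law of $(F_{j_0},Z)$ has a logarithmic derivative in each of its first $p$ coordinates, with squared $L^2$ norm at most $1/v+2\eta$. Disintegration over $Z$ gives conditional densities with the required Fisher information.

Finally, $\chi$ depends only on $x$ and the noise inside the window. By the Markov property, conditioning on the rest of $\mathcal V_t$ changes nothing. Integrate over $x$. ∎

## Appendix D. Proof of Theorem 1

**Polynomial systems satisfy the hypotheses.** Hilbert's basis theorem gives (H1). Choose a minor of the bracket matrix that is not identically zero and has the largest possible order. Let $P$ be its product with $\det a$. The pointwise bounds in (H2) hold with

$$
\Lambda(x)=C(2+|x|)^C\big(1+1/|P(x)|\big).
$$

Since $P$ is a nonzero polynomial, $(1+1/|P|)^\alpha(1+|x|)^{-L}$ is integrable for small $\alpha>0$ and large $L$. Gibbs' inequality then gives

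$$
\alpha\,\mathbb E\log\big(1+1/|P(X_0)|\big)\le C+L\,\mathbb E\log(1+|X_0|)-H[X_0]<\infty .
$$

So (H2) holds. From now on we use only (H1) and (H2). They imply that $\log\det a(X_0)$ and $\log(1+|Y_0|)$ are integrable.

Put $t_j=\tau^{2^j}$ for $j\ge0$. Summing a geometric series gives

$$
\sum_{j\ge0}\epsilon(t_j)\log\frac1{t_j}\le\frac2\gamma\,\mathbb E\big[\log\Lambda(X_0);\ \Lambda(X_0)>\tau^{-\gamma}\big]+o(1)\longrightarrow0. \tag{9}
$$

**Upper bound.** Let $\zeta_j=\tau^{1/2-k}\Delta^kY_j$. By (7), any finite set of the $\zeta_j$ converges in law to the corresponding variables $a(X_0)^{1/2}\Delta^kB_j$, with $B$ independent of $X_0$.

The variables $\log(1+|\zeta_j|)$ are uniformly integrable. To see this, consider the event that $\Lambda\le\tau^{-\gamma}$ at time $(j-k)\tau$ and the path stays in the localizing ball for the next $k$ steps. On this event, (7) bounds $|\zeta_j|$ by a fixed power of $\Lambda$ times a variable with bounded second moment. The complement has probability $O(\epsilon(\tau))$, and on it

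$$
\log(1+|\zeta_j|)\le k\log(1/\tau)+\log\Big(1+2^k\max_{j-k\le i\le j}|Y_i|\Big).
$$

Now use (9).

Let $U=\sum c_j\zeta_j$ with the coefficients of Lemma 3(i), and let $v'\le v+\eta$ be the variance in that lemma. Then

$$
H[Y_0\mid\mathcal Y]=p\left(k-\tfrac12\right)\log\tau+H[U\mid\mathcal Y].
$$

Define $\hat a=(M\langle A_k\rangle)^{-1}\sum_{j=1}^M\zeta_{-j}\zeta_{-j}^\top$, which is $\mathcal Y$-measurable. Predict $U$ with the density

$$
\pi_{\hat a}=(1-\eta)\,\mathcal N\big(0,v'(\hat a+\eta I)\big)+\eta\,\pi_*,\qquad\pi_*(u)\propto(1+|u|)^{-p-1}.
$$

We have $H[U\mid\mathcal Y]\le-\mathbb E\log\pi_{\hat a}(U)$. The integrand is continuous in $(\hat a,U)$, and its absolute value is at most $C_\eta(1+\log(1+|U|))$. We may therefore let $\tau\to0$, and then let $M\to\infty$ using the ergodic theorem. This gives

$$
\limsup_{\tau\to0}H[U\mid\mathcal Y]\le-\log(1-\eta)+\tfrac12\mathbb E\log\det\big(2\pi e\,v'(a+\eta I)\big).
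$$

Letting $\eta\to0$ proves the upper bounds in (2) and (3).

**Lower bound.** Lemma 5 says nothing on $G_\tau^c$, and a rare event can contribute an arbitrarily negative entropy. We handle that event by applying the lemma again on finer scales.

For small $\tau$ we have $\mathcal Y\subset\mathcal V_{t_j}$ for every $j$, because for $j\ge1$ the window lies inside $(-\tau,\tau)$. Let $j_*$ be the first $j$ for which $G_{t_j}$ occurs. It is almost surely finite. Put $A_j=\{j_*=j\}$ and $\alpha_j=\Pr(A_j)$. Conditioning reduces entropy, so

$$
H[Y_0\mid\mathcal Y]\ge\sum_{j\ge0}\alpha_j\,H[Y_0\mid\mathcal V_{t_j},A_j]. \tag{10}
$$

For $j=0$, use Stam's inequality $H(f)\ge\frac p2\log(2\pi e\,p/\mathcal I(f))$ [21], Lemma 5 and Jensen's inequality. The first term of (10) is at least

$$
p\left(k-\tfrac12\right)\log\tau+\tfrac12\mathbb E\log\det a+\frac p2\log\frac{2\pi e}{1/v+2\eta}-o(1).
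$$

For $j\ge1$, let $\varpi=\Pr(A_j\mid G_{t_j},\mathcal V_{t_j})$. Given $A_j$ and $\mathcal V_{t_j}$, the normalized sample has density at most $f_{t_j}/\varpi$. The Gagliardo–Nirenberg inequality $\int f^{1+2/p}\le C\mathcal I(f)$ shows that $\mathbb E[f_{t_j}^{2/p};G_{t_j}]\le C$, where the density is evaluated at the sample. Also $\mathbb E[1/\varpi;A_j]\le1$. Jensen's inequality on $A_j$ gives

$$
\mathbb E\big[\log(f_{t_j}/\varpi);A_j\big]\le C\alpha_j\big(1+\log(1/\alpha_j)\big).
$$

Undoing the normalization costs at most $C\alpha_j\log(1/t_j)$, since the normalizing matrix satisfies $a\ge t_j^\gamma I$ on $G_{t_j}$. Using $\alpha\log(1/\alpha)\le\alpha\log(1/t)+t$, the $j$th term of (10) is at least

$$
-C\big(\alpha_j\log(1/t_j)+t_j\big).
$$

But $\alpha_j\le\epsilon(t_{j-1})$ and $\log(1/t_j)=2\log(1/t_{j-1})$. By (9), these lower bounds sum to $o(1)$. Letting $\eta\to0$ proves (2) and (3), and subtraction gives (4). ∎

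## Appendix E. The Square-Root Divergence

Assume the hypotheses of Theorem 2. We may take $\Sigma$ to be the lower triangular Cholesky factor of $D$, with first row $(\sqrt a,0,\dots,0)$. Define bounded functions $\lambda\in\mathbb R$ and $\boldsymbol\nu\in\mathbb R^{n-1}$ by

$$
\Sigma^\top\nabla a=(\lambda\sqrt a,\ a\boldsymbol\nu).
$$

Then $|\boldsymbol\nu|=\nu$. In this appendix $X_j$ means $X_{j\tau}$, $a_j=a(X_j)$, and the sample being predicted is $Y_1$. The two cases are as follows.

| | $U$ | $\mathcal Y$ | $\mathcal G$ | $\kappa$ |
|---|---|---|---|---|
| One-sided | $(Y_1-Y_0)/\sqrt\tau$ | $\sigma(Y_j:j\le0)$ | $\sigma(X_j:j\le0)$ | $1$ |
| Two-sided | $(2Y_1-Y_0-Y_2)/\sqrt{2\tau}$ | $\sigma(Y_j:j\ne1)$ | $\sigma(X_j:j\ne1)$ | $1/2$ |

Put $\bar a=\mathbb E[a_0\mid\mathcal Y]$. All moments of $U$ are bounded uniformly in small $\tau$.

**Lemma 6.** *Each of the following is $O(\tau)$:*

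$$
\mathbb E\,D_{KL}\big[\mathrm{Law}(X_1\mid X_0)\,\|\,\mathcal N(X_0,\tau D(X_0))\big],\qquad
\mathbb E\,D_{KL}\big[\mathrm{Law}(U\mid\mathcal G)\,\|\,\mathcal N(0,a_0)\big],\qquad
\mathbb E[U^2/a_0]-1 .
$$

*Proof.* The first estimate follows the idea of [22]. The laws $\mathcal N(x,tD(x))$ solve the Fokker–Planck equation with diffusion matrix $D(y)$ and drift

$$
\mu'_t(y)=\tfrac12\operatorname{div}D(y)-\frac1{2t}\big(D(y)-D(x)\big)D(x)^{-1}(y-x).
$$

This drift satisfies $|\mu'_t(y)|\le C(1+|y-x|^2/t)$. The superposition principle [23] states that a weakly continuous probability solution of a Fokker–Planck equation, with coefficients integrable against it, gives the marginals of a solution of the martingale problem. Apply Girsanov's theorem to that solution and $X$, stopping when the drift energies become large and then removing the stopping. The averaged relative entropy is at most

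$$
C\int_0^\tau\mathbb E|\mu-\mu'_t|^2\,dt=O(\tau).
$$

Data processing gives the second estimate in the one-sided case. In the two-sided case, compare two successive increments with independent $\mathcal N(0,\tau D(X_0))$ variables. Replacing $D(X_1)$ by $D(X_0)$ in the second reference law costs $O(\tau)$. This is because both $D(X_1)-D(X_0)$ and the error in the normalized conditional second moment are $O(\sqrt\tau)$ in $L^2$. Under the reference law, the difference of the increments is independent of their sum. The chain rule and the Markov property finish the argument.

For the last estimate, split $U$ into its martingale and drift parts. The square of the martingale part contributes $1+O(\tau)$, by Itô's formula for $a$. The square of the drift part contributes $O(\tau)$. The cross term has mean zero if the drift is frozen at $X_0$, and freezing changes it by $O(\tau)$. ∎

**Lemma 7.** *We have $\|a_0-\bar a\|_4=O(\tau^{1/4})$ and*

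$$
\mathbb E(a_0/\bar a-1)^2=\kappa\sqrt{2\tau}\,\mathbb E\nu+o(\sqrt\tau).
$$

*Proof.* We use an estimator of the type in [13], and prove its optimality by a score identity in the spirit of [24].

**The estimator.** Let $m=\lfloor\tau^{-2/3}\rfloor$ and $x=X_{-m}$. Let $\hat\lambda$ and $\hat\nu$ be the conditional expectations of $\lambda(x)$ and $\nu(x)$ given $(Y_j)_{j\le-m}$.

Their errors tend to zero in probability. Indeed, the continuous past of $X^1$ determines $a(X)$ by quadratic variation. It then determines $\lambda$ and $\nu$, because

$$
d\langle a(X),X^1\rangle=\lambda a\,dt,\qquad d\langle a(X)\rangle=(\lambda^2a+a^2\nu^2)\,dt .
$$

Any bounded functional of a unit segment of the path is an $L^2$ limit of bounded continuous functionals, and these are approximated by functions of the samples. Stationarity gives the claim.

Fix $\eta>0$, on which constants may now depend. Put

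$$
\theta=\max(\hat\nu,\eta)\sqrt{\tau/2},\qquad\zeta_j=(Y_{j+1}-Y_j)/\sqrt\tau .
$$

Let $\mathcal J=\{-m,\dots,-1\}$, with $\{2,\dots,m-1\}$ added in the two-sided case. Let $w_j\propto e^{-\theta|j|}$, normalized so that $\sum_{\mathcal J}w_j=1$. Define

$$
\hat a=\sum_{j\in\mathcal J}w_j\big(\zeta_j^2-\hat\lambda(Y_j-Y_0)\big),
$$

clipped to $[\frac12\inf a,\ 2\sup a]$. It is $\mathcal Y$-measurable.

We have $w_j\le C\sqrt\tau\,e^{-|j|\sqrt\tau/C}$. Also, $\zeta_j^2-a_j$ is a martingale difference plus $O(\sqrt\tau)$, and $X_j-X_0=O(|j\tau|^{1/2})$, in every $L^q$. Burkholder's inequality shows that $\mathcal E=(\hat a-a_0)/\hat a$ is $O(\tau^{1/4})$ in $L^4$. This proves the first assertion. It also shows that

$$
\mathbb E(a_0/\bar a-1)^2=\mathbb E\operatorname{Var}(\mathcal E\mid\mathcal Y)+o(\sqrt\tau).
$$

**Reduction to an Euler chain.** Between $-m$ and $m$, replace the transitions by

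$$
X_{j+1}=X_j+\sqrt\tau\,\Sigma(X_j)\xi_j ,
$$

with independent standard normal $\xi_j=(\xi_j^1,\xi_j^\perp)$. By Lemma 6 the relative entropy of this replacement is $O(m\tau)\to0$, so the laws merge in total variation. The $L^4$ bound on $\mathcal E$ holds under both laws. By truncation, $\mathbb E\operatorname{Var}(\mathcal E\mid\mathcal Y)$ changes by $o(\sqrt\tau)$. We work with the Euler chain from now on.

Freeze the coefficients at $x$ and sum the geometric weights. In $L^2$,

$$
\mathcal E=\sum_{j\in\mathcal J}w_j\Big((\xi_j^1)^2-1+\frac{\sqrt\tau}\theta\operatorname{sgn}(j)\,\boldsymbol\nu(x)\cdot\xi_j^\perp\Big)+o(\tau^{1/4}). \tag{11}
$$

Since $\sum w_j^2\sim\kappa\theta/2$, the conditional variance of this sum, given the past at $-m$, is asymptotic to

$$
\frac{\kappa\theta}2\Big(2+\frac{\tau\nu(x)^2}{\theta^2}\Big).
$$

After division by $\sqrt\tau$, this is $\kappa\sqrt2\,\nu(x)+o(1)$ on $\{\nu(x)>\eta\}$, and at most $\sqrt2\,\eta+o(1)$ elsewhere. The errors tend to zero in $L^1$.

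It remains to show that, on $\{\nu(x)>\eta\}$, the conditional mean of $\mathcal E$ is $o(\tau^{1/4})$ in $L^2$ given some $\sigma$-field that contains $\mathcal Y$ and $x$. The lemma then follows by letting $\eta\to0$.

**The error is a score.** Condition on the past at $-m$. In the one-sided case, also condition on the $Y_j$ with $j\le0$, and put $j_1=-1$. In the two-sided case, also condition on all the $Y_j$ and on $X_m$, and put $j_1=m-2$. The variables $\xi_j^\perp$, $-m\le j\le j_1$, have conditional density proportional to

$$
\prod_ja_j^{-1/2}\exp\Big(-\frac{\zeta_j^2}{2a_j}-\frac{|\xi_j^\perp|^2}2\Big).
$$

In the two-sided case there is one more factor, the Gaussian transition density from $X_{m-1}$ to $X_m$.

Vary each $\xi_j^\perp$ in a direction $\psi_j$, and let $u_j$ be the induced variation of $X_j$. Its first coordinate is zero. We have $u_{-m}=0$ and

$$
u_{j+1}=u_j+\sqrt\tau\,\Sigma(X_j)(0,\psi_j)+\sqrt\tau\,Q(X_j)[u_j,\xi_j],
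$$

where $Q$ is a bounded bilinear map. Put $z=2\Sigma(x)(0,\boldsymbol\nu(x))/\nu(x)^2$, so that $\nabla\log a(x)\cdot z=2$. Let $\rho_j=u_j-w_jz$, and choose $\psi_j$ by

$$
\sqrt\tau\,\Sigma(X_j)(0,\psi_j)=(w_{j+1}-w_j)z-\theta\rho_j .
$$

Taking expectations given only the past at $-m$,

$$
\mathbb E|\rho_{j+1}|^2\le(1-\theta)\,\mathbb E|\rho_j|^2+C\tau w_j^2 .
$$

Hence $\sum_j\mathbb E|\rho_j|^2=O(\tau)$. In the two-sided case, $u_{m-1}$ is smaller in $L^2$ than every power of $\tau$, because $\theta m\ge\tau^{-1/6}/C$.

Each $\psi_j$ depends only on earlier free variables, so the vector field $\psi$ has zero Euclidean divergence. The derivative of the log density along $\psi$ therefore has conditional mean zero. Apart from a negligible term from the last transition, this derivative is

$$
\sum_j\Big(\tfrac12\big((\xi_j^1)^2-1\big)\nabla\log a(X_j)\cdot u_j-\psi_j\cdot\xi_j^\perp\Big).
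$$

Drop $\rho_j$ and freeze the coefficients at $x$. The error is a martingale sum with variance $O(\tau)+O(m\tau^{3/2})=o(\sqrt\tau)$. What remains is

$$
\sum_j\Big(w_j\big((\xi_j^1)^2-1\big)-\frac{2(w_{j+1}-w_j)}{\nu(x)^2\sqrt\tau}\,\boldsymbol\nu(x)\cdot\xi_j^\perp\Big).
$$

For $j\ne0$ we have $w_{j+1}-w_j\sim-\theta\operatorname{sgn}(j)w_j$. On $\{\nu(x)>\eta\}$, the bounded ratio $2\theta^2/(\tau\nu(x)^2)$ tends to $1$ in probability. So this sum agrees with (11) up to $o(\tau^{1/4})$ in $L^2$, as required. ∎

**Proof of Theorem 2.** Write $\mathcal N_b$ for the centered normal density with variance $b$. Then

$$
H[U\mid\mathcal Y]=\tfrac12\mathbb E\log(2\pi\bar a)+\tfrac12\mathbb E[U^2/\bar a]-\mathbb E\,D_{KL}\big[\mathrm{Law}(U\mid\mathcal Y)\,\|\,\mathcal N_{\bar a}\big]. \tag{12}
$$

*First term.* The variable $a_0/\bar a-1$ is centered. Taylor's formula and Lemma 7 give

$$
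\mathbb E\log\bar a=\mathbb E\log a_0+\tfrac12\kappa\sqrt{2\tau}\,\mathbb E\nu+o(\sqrt\tau).
$$

*Second term.* Squared Hellinger distance is at most relative entropy. Lemma 6, the moment bounds on $U$ and Hölder's inequality therefore give $\|\mathbb E[U^2/a_0\mid\mathcal G]-1\|_{4/3}=O(\sqrt\tau)$. Hence

$$
\mathbb E[U^2/\bar a]=\mathbb E[U^2/a_0]+\mathbb E\big[(U^2/a_0-1)(a_0/\bar a-1)\big]=1+O(\tau^{3/4}).
$$

*Third term.* Let $f=\mathbb E[\mathcal N_{a_0}\mid\mathcal Y]$. By convexity and Lemma 6, $\mathbb E\,D_{KL}[\mathrm{Law}(U\mid\mathcal Y)\,\|\,f]=O(\tau)$. For $0<\alpha\le1$, the variational formula for relative entropy bounds the relative entropy in (12) by

$$
O(\tau)+\frac1\alpha\,\mathbb E\log\int f^{1+\alpha}\mathcal N_{\bar a}^{-\alpha}
\le O(\tau)+C\,\mathbb E\int|f-\mathcal N_{\bar a}|^{1+\alpha}\mathcal N_{\bar a}^{-\alpha}.
$$

Here we used $(1+y)^{1+\alpha}\le1+(1+\alpha)y+C|y|^{1+\alpha}$ for $y\ge-1$. Expanding in the variance, the linear term cancels, and

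$$
|f(u)-\mathcal N_{\bar a}(u)|\le C\operatorname{Var}(a_0\mid\mathcal Y)\,(1+u^4)\,e^{-u^2/(2\sup a)}.
$$

For a small fixed $\alpha$, the last integral is thus at most $C\operatorname{Var}(a_0\mid\mathcal Y)^{1+\alpha}$. By Lemma 7 its mean is $O(\tau^{(1+\alpha)/2})=o(\sqrt\tau)$.

Altogether,

$$
H[U\mid\mathcal Y]=\tfrac12\mathbb E\log(2\pi e\,a_0)+\kappa\sqrt{\tau/8}\;\mathbb E\nu+o(\sqrt\tau).
$$

Adding $\frac12\log\tau$ in the one-sided case and $\frac12\log(\tau/2)$ in the two-sided case gives the three expansions.

If $a$ depends only on $x_1$, then $\bar a=a_0$. In that case (12) and Lemma 6 give an error $O(\tau)$ per sample, so $b_\mu-\log2/(2\tau)$ is bounded. Otherwise $\nabla a$ is somewhere not parallel to $e_1$, and (5) is positive on an open set. A stationary elliptic diffusion has full support, so $c>0$ and the difference diverges. ∎
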